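\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Freezing time of frozen-in states in synchronous Hebbian networks with Gaussian patterns at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-temperature synchronous dynamics of a fully connected Hebbian network of $N$ Ising units with a self-interaction $J_0$ is followed all the way to its attractor. The non-condensed patterns are Gaussian, the initial overlap lies in the frozen-in domain $|m_0|<\min(1,|J_0|)$, and the load $\alpha>0$ is small but does not depend on $N$. It is proved that, with high probability, the attractor is reached after $\sqrt N$ steps, up to powers of $\log N$. During the transient the fraction of active units decays as $t^{-2}$, up to powers of $\log t$. It follows that in this regime the limits $N\to\infty$ and $t\to\infty$ of the overlap commute: no instability appears on time scales that diverge with the size of the network.
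\end{abstract}

\section{Introduction}

In the absence of thermal noise, Little's synchronous network \cite{Li74} with symmetric couplings always ends in a fixed point or in a cycle of period two \cite{GO80}. A self-interaction $J_0$ has a strong influence on which of the two occurs \cite{FK87}. At zero load, if $|J_0|$ exceeds the initial overlap $|m_0|$, the initial state is frozen in. It is a fixed point for $J_0>0$, and all its units change sign at every step for $J_0<0$.

Metz and Theumann \cite{MT08} studied what becomes of these states at positive load $\alpha$. They used the generating functional approach, which sends $N\to\infty$ at a fixed number of steps, together with the simulation procedure of Eissfeller and Opper \cite{EO92}. They found very long transients and stressed that short runs can point to the wrong asymptotic state. At zero temperature their computation broke down after a few steps, because the covariance of the effective noise became singular. Two questions remain behind that work. How long is the transient of the actual network? And does the fixed-time theory, continued to long times, describe the attractor that the network really reaches?

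The rigorous results known to us do not reach these questions. Koml\'os and Paturi \cite{KP88} proved that synchronous retrieval takes $O(\log\log N)$ steps when the number of patterns is a small multiple of $N/\log N$. At positive load they showed that the state approaches a pattern, which does not tell when it stops. Simulations of retrieval have suggested a time of order $\log N$ \cite{Ko90}. Mean-field descriptions of iterations on random matrices have been justified for polylogarithmically many steps of general Lipschitz updates \cite{Ha24}, and for polynomially many steps of message passing in certain spiked models \cite{LW22}. For gradient descent the two limits are known to commute near a strictly stable minimum \cite{FG26}. In the present problem the update is discontinuous, and the approach to the attractor turns out not to be a contraction.

We answer both questions in the frozen-in domain, for Gaussian non-condensed patterns and a small fixed load. The transient lasts $\sqrt N$ steps up to logarithmic factors, with matching upper and lower bounds, and the two limits commute. As far as we know, the exponent of the convergence time had not been determined before for a zero-temperature dynamics with an extensive number of patterns.

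The mechanism is the following. The units that flip at a given step change the other local fields by Gaussian amounts of size $s$, where $s^2$ is proportional to the fraction of flips. We use $\tau=\sum s^2$ as a clock. The density of units at distance $x$ from threshold takes the form $2x+2A$, and $s$ adjusts itself to be of the order of the intercept $A$. We show that $A$, as a function of the clock, has a simple zero $\tau^*$. Then $d\tau/dt\approx(\tau^*-\tau)^2$, so $s\approx1/t$, and the number $Ns^2$ of flips per step becomes of order one when $t\approx\sqrt N$. The hard part is to show that the zero is simple. Direct bounds on the memory terms lose logarithms, which at small scales overwhelm any fixed slope. We prove instead that on every scale the intercept is close to an analytic function, and deduce that its slope converges.

Diffusion driven by its own absorption rate is the basis of the model of H\'ebraud and Lequeux \cite{HL98}, in which a $t^{-2}$ law was found by Sollich, Olivier and Bresch \cite{SOB17}. Eastham, Blythe, Bray and Moore \cite{EBBM06} used a Markov approximation of this kind for spin glasses. They noted the critical slope and argued that a finite system stops when the intercept is of order $N^{-1/2}$. The conditioning in Section 2 follows Bolthausen \cite{Bo14}, and the passage from one scale to the next is modelled on Campanato's regularity argument \cite{Ca63}.

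Section 2 defines the model and gives an exact Gaussian representation of the finite network. Section 3 contains the multiscale procedure. The theorem is stated and deduced in Section 4, and Section 5 discusses its scope.

\section{The model and its Gaussian representation}

Let $\xi\in\{\pm1\}^N$ be the condensed pattern. Let $X$ be an $\lfloor\alpha N\rfloor\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, whose rows are the other patterns divided by $\sqrt N$. The couplings and the dynamics are
\begin{equation}\label{model}
J=\xi\xi^{\mathsf T}/N+W+(J_0-\alpha)I,\qquad W=X^{\mathsf T}X,\qquad \sigma(t+1)=\operatorname{sgn}(J\sigma(t)).
\end{equation}
The off-diagonal couplings are Hebbian and $J_{ii}=J_0+o(1)$. The state $\sigma(0)$ is deterministic and its overlap with $\xi$ tends to $m_0$, where $|m_0|<\min(1,|J_0|)$. By a gauge change we may take $\xi_i=1$.

Put $\eps=\operatorname{sgn}J_0$. From now on $\sigma(t)$ stands for $\eps^t\sigma(t)$, so that cycles with full spin flip become fixed points. We write
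\[
\ip yz=\frac1N\sum_iy_iz_i,\qquad \|y\|^2=\ip yy,\qquad \mu[F;S]=\frac4N\sum_{i\in S}F_i ,
\]
and call $\mu[S]=\mu[1;S]$ the mass of $S$. The stability of unit $i$ is
\[
x_i(t)=\theta+\eps\sigma_i(t)(\cJ\sigma(t))_i,\qquad \cJ y=\alpha^{-1/2}\big(\xi\ip\xi y+(W-\alpha)y\big),
\]
where $\theta=|J_0|/\sqrt\alpha\ge1$. The unit flips at step $t+1$ exactly when $x_i(t)<0$. Let $d_0=\sigma(0)$ and $d_t=\sigma(t)-\sigma(t-1)$. The step sizes and the clock are
\[
s_t=\|d_t\|,\qquad \tau_t=s_1^2+\dots+s_t^2,\qquad\text{so that}\quad s_{t+1}^2=\mu[x(t)<0].
\]
Only times $t\le N^{2/3}$ will occur. Let $e_0,e_1,\dots$ be the Gram--Schmidt basis of $d_0,d_1,\dots$, with an arbitrary new direction inserted in case of linear dependence. Let $P_t$ be the projection onto the span of $e_0,\dots,e_t$.

\begin{lemma}\label{rep}
There are a filtration $(\cF_k)$, independent standard Gaussian vectors $g_k\in\mathbb R^N$, and independent $\chi_k>0$ with $\alpha N\chi_k^2$ chi-squared with $\lfloor\alpha N\rfloor-k$ degrees of freedom, with the following properties. The pair $(g_k,\chi_k)$ is $\cF_k$-measurable and independent of $\cF_{k-1}$, while $\sigma(k)$ and $e_k$ are $\cF_{k-1}$-measurable. With $\gamma_k=g_k-P_kg_k$, every $y=P_ty$ satisfies
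\begin{align}
\cJ y&=\alpha^{-1/2}\xi\ip\xi y+\sum_{k\le t}c_k(y)g_k+z(y),\qquad c_k(y)=\chi_k\ip{e_k}y+\alpha^{-1/2}\ip{\gamma_k}y,\label{field}\\
z(y)&=\sum_{k\le t}\Big(\sqrt\alpha(\chi_k^2-1)\ip{e_k}y+\chi_k\ip{\gamma_k}y\Big)e_k-\sum_{k\le t}c_k(y)P_kg_k.\label{zdef}
\end{align}
\end{lemma}

\begin{proof}
We reveal in turn $Xe_k$ and $X^{\mathsf T}u_k$, where $u_k$ is the Euclidean unit vector along the component of $Xe_k$ orthogonal to $u_0,\dots,u_{k-1}$. The block of $X$ between the unexplored subspaces remains an independent Gaussian matrix. Hence that component has length $\sqrt{\alpha N}\chi_k$, and $w_k:=\sqrt NX^{\mathsf T}u_k=\sqrt\alpha\chi_ke_k+\gamma_k$. The part $P_kg_k$ is supplied by auxiliary Gaussian variables. Since $Xy$ lies in the span of $u_0,\dots,u_t$, we have $Wy=\sum_{k\le t}w_k\ip{w_k}y$. Expanding gives the formulas.
\end{proof}

The term $z(y)$ is the retarded self-interaction of the finite network. By inserting Brownian bridges we obtain independent standard Brownian motions $Z_i$, for which the $\tau_k$ are stopping times, with
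\[
Z_i(\tau_k)-Z_i(\tau_{k-1})=\eps\sigma_i(k)s_kg_{k,i}.
\]
We work on the following events, whose joint probability tends to one as $N\to\infty$. They follow from standard tail bounds \cite{Ve18} and union bounds.

\medskip\noindent\textbf{(E1)} For every interval $I$ of $n$ times and every set $S$ of mass at most $w\le1$, with $\bar w=w\log(e/w)$,
\[
\Big\|1_S\Big(\sum_{k\in I}g_k\ip{g_k}\cdot-\frac nN\Big)1_S\Big\|\le C\big(\bar w+\sqrt{\bar wn/N}\big),\qquad \|1_S(W-\alpha)1_S\|\le C\sqrt{\bar w}.
\]
Indeed, an $m\times n$ standard Gaussian matrix has $\|GG^{\mathsf T}-n\|\le C(x+\sqrt{nx})$ outside probability $e^{-x}$ when $x\ge m$, and we take $x=Cm\log(eN/m)$. The failure probability is at most $N^{-100}$. In particular $\sum_{k\in I}\ip{g_k}y^2\le C(\bar w+n/N)\|y\|^2$ for $y$ supported in $S$.

\medskip\noindent\textbf{(E2)} We have $|\chi_k^2-1|\le C\alpha^{-1}(\sqrt{(\log N)/N}+k/N)$. The triangular matrix $(\ip{g_k}{e_j})_{j\le k\le t}$, whose entries are independent $\mathcal N(0,1/N)$, has norm at most $C\sqrt{(t+\log N)/N}$.

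\medskip\noindent\textbf{(E3)} Each continuous martingale used below deviates from its initial value by at most $\log N$ times the square root of its quadratic variation, plus $N^{-10}$. The analogous bound holds for conditionally sub-Gaussian sums. Each sum of conditionally independent indicators is at least half its conditional mean minus $\log^2N$. These objects are indexed by times, sites and clock values on a grid of mesh $N^{-20}$, so there are polynomially many. We put $\nu=N^{-1/2}\log N$.

\medskip\noindent\textbf{(E4)} Let $\Lambda_i\ge1$ be the least number such that $\sum_{k\le t}g_{k,i}^2\le\Lambda_i(t+1)$ for all $t$, and $|Z_i(\tau+w)-Z_i(\tau)|^2\le\Lambda_iw\log(2/w)$ on $[0,1]$. It has an exponential tail. Thus $\max_i\Lambda_i\le C\log N$. Also, for each of the deterministic scales $V$ used below, the sites with $\Lambda_i>\log^2(1/V)$ have mass at most $V^{100}$. (Use Markov's inequality if $V\le1/\log N$ and Chebyshev's otherwise.) We call these sites \emph{exceptional at scale $V$}.

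\section{Multiscale procedure}

Let $p_v$ be the centred Gaussian density of variance $v$ and $f_v(x)=2\int_x^\infty p_v$. Both solve the heat equation. Define
\[
\Gamma_t(v)=\mu[p_v(x(t));x(t)\ge0],\qquad G_t(v)=\Gamma_t(v)-\sqrt{2(v-s_{t+1}^2)_+/\pi}.
\]
A density $2x+2A$ would give $\Gamma(v)=\sqrt{2v/\pi}+A$, so $G_t$ measures the intercept.

\paragraph{Scales.} Put $\rho=\exp(-(|J_0|-|m_0|)^2/2\alpha)$. We take $\alpha$ small and then $N$ large. At a scale $V\le\rho^{0.99}$, the letter $L$ denotes a factor $\log^C(1/V)$ with an absolute exponent that may change from line to line. It absorbs powers of $1/\alpha$. We put $\lambda=\log^K(1/V)$, where the absolute constant $K$ is so large that every $L$ below is at most $\lambda^{1/10}$. No exponent in an $L$ depends on $K$.

Lemma \ref{start} provides a scale $V_0=\rho^{2.001+o(1)}$ and a slope $B$ with $1\le B\le V_0^{-1/2+2c}$, where $c=10^{-5}$. Let $V_{n+1}=V_n/\lambda(V_n)$, and let $n_*$ be the first $n$ with $V_n\le N^{-1/2}(\log N)^{10^4K}$. Then $\nu\le\lambda^{-5000}V$ at all scales. At scale $V$ we write
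\[
\zeta=\lambda^{-2}BV,\qquad v_+=\lambda^{-10}V.
\]

\paragraph{Stages.} We shall construct affine functions $A_n(\tau)=B_n(\tau_n^*-\tau)$, with $B_0=B$. Let $a_0$ be the first time with $\tau_t\ge\tau_0^*-V_0$, and $a_{n+1}$ the first time with $\tau_t\ge\tau_n^*-V_{n+1}$. Stage $n$ consists of the steps in $(a_n,a_{n+1}]$ and has scale $V_n$. The last stage is not terminated: $a_{n_*+1}=\infty$. The steps up to $a_0$ form the initial stage, which has scale $\rho^{0.99}$. By Lemma \ref{start}, in the initial stage
\begin{equation}\label{init}
s_1^2=\rho^{1+o(1)},\qquad s_t\ge\rho^{1.02},\qquad \tau_t-\tau_1\le\rho^{1.49}.
\end{equation}
We prove the following by induction on time, with $V=V_n$.

\begin{itemize}
\item[(H1)] $B/2\le B_n\le2B$ and $|\tau_n^*-\tau_{n-1}^*|\le V/10$. In the last stage $\tau_t\le\tau_n^*+V$.
\item[(H2)] Every step with $\tau_t\ge\tau_n^*-3V/2$ has $s_t\le\lambda^3BV$. Every step of a stage $n<n_*$ has $s_t\ge\zeta$.
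\item[(H3)] If $\tau_t\ge\tau_n^*-2V$, $t\le a_{n+1}$ and $v_+\le v\le\lambda^{1/2}V$, then $|G_t(v)-A_n(\tau_t)|\le\zeta+\lambda Bv$.
\item[(H4)] For each scale, including the initial one, there is a time $\ell$ with $\sum_{k\le\ell}1/s_k\le L$ and the following property. Call a site \emph{old} at time $t$ if it has not flipped at any step in $(\ell,t]$. Every non-exceptional site that is not old has $x_i(t)\ge1$.
\end{itemize}
The time $\ell$ will be $0$ or belong to a much earlier stage. We only consider times before the network stops, so $s_t^2\ge4/N$. By (H1) and (H2), at a time $t$ in a stage of scale $V$,
\begin{equation}\label{count}
t\le\min(\lambda^C/V,\,CNV),\qquad \min_{k\le t}s_k\ge V/\lambda^C,\qquad \sum_{k\le t}s_k\le\lambda^C,\qquad a_n\le\lambda^5/V.
\end{equation}
Of these bounds, Lemmas \ref{geom}--\ref{window} use only $t\le\min(V^{-4},CNV)$ and $s_k\ge V^4$. They therefore remain valid at scale $V$ during later stages of scale at least $V^2$, and Lemma \ref{geom} also holds in the initial stage. Exceptional sites contribute $O(V^{10})$ to all estimates and are omitted.

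The order of the induction is as follows. Assume the bounds on $s_1,\dots,s_t$, and (H3), (H4) before time $t$. Lemma \ref{return} gives (H4) at time $t$, Lemma \ref{steps} bounds $s_{t+1}$, and Lemma \ref{smooth} gives (H3) at time $t$.

\begin{lemma}[Geometry of the increments]\label{geom}
If $y=\sum_{k\le t}b_kd_k$ then $\sum b_k^2s_k^2\le2\|y\|^2$. At a site $i$ that is old at time $t$,
\begin{equation}\label{old}
|y_i|\le L\|y\|,\qquad |e_{k,i}|\le Ls_k,\qquad |(P_kg_k)_i|\le L\nu\qquad(k\le t).
\end{equation}
Let $D=\sigma(t)-\sigma(u)$, where $u\ge\ell$ and $w=\tau_t-\tau_u\le4V$. Then $\|P_uD\|\le Lw$, and $\ip{e_k}D=s_k(1+O(Lw))$ for $u<k\le t$. Moreover
\begin{align}
\sum_{k\le t}\big(c_k(D)-s_k1_{k>u}\big)^2+\|z(D)\|^2&\le Lw(w+t/N),\label{cz}\\
\ip{z(D)}{e_k}&=\ip{\gamma_k}D+O(LV^{3/2}).\label{zk}
\end{align}
\end{lemma}

\begin{proof}
Always $|\ip{d_k}{d_t}|\le s_t^2$. By (H4) at earlier times, $d_k$ and $d_t$ have disjoint supports for $\ell<k<t$. So $\sum_{k<t}\ip{d_k}{d_t}^2/(s_ks_t)^2\le Ls_t^2$. Summing over all steps, each at its own scale, shows that the Gram matrix of the $d_k/s_k$ is within $1/2$ of the identity in Hilbert--Schmidt norm. This is the first claim.

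At an old site $|y_i|\le2\sum_{k\le\ell}|b_k|\le L\|y\|$. By duality, $\|P_ky'\|\le L\mu[|y'|]$ for $y'$ supported on sites old at time $k$. This gives $\|P_uD\|\le Lw$ and $\|P_{k-1}d_k\|\le Ls_k^2$, and hence the bounds on $e_{k,i}$ and $\ip{e_k}D$. The variable $(P_kg_k)_i$ is conditionally Gaussian with variance at most $L/N$.

By (E1) and (E2), $\sum_k\ip{\gamma_k}D^2\le Lw(w+t/N)$, and \eqref{cz} follows from \eqref{field}, \eqref{zdef} and (E2). In \eqref{zk} the terms containing $\chi_k-1=O(LV)$ are $O(LV^{3/2})$. The remaining term is $\sum_{j\ge k}c_j(D)\ip{g_j}{e_k}$. Replacing $c_j$ by $s_j1_{j>u}$ costs $LV^{3/2}$ by \eqref{cz} and (E2), and leaves a martingale of size $L\nu\sqrt V$.
\end{proof}

Fix a starting time $u\ge\ell$ and a length $w\in[V^2,4V]$, and let $\tau_t\le\tau_u+w$. For a site that is old at time $u$ and has $x_i(u)\ge0$, put
\[
\kappa_i=\min\{k>u:x_i(k)<0\},\quad Y_i(k)=x_i(u)+Z_i(\tau_k)-Z_i(\tau_u),\quad \beta_i=\max_{u\le k\le t\wedge\kappa_i}|x_i(k)-Y_i(k)|.
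\]
We say that the site is killed at time $\kappa_i$. Let $S$ be the set of these sites with $x_i(u)\le\sqrt w\log^2(1/V)$.

\begin{lemma}[Drift and transport]\label{drift}
\emph{(a)} $\mu[\beta^2;S']\le Lw^2V$ for every set $S'$ of mass at most $Lw$. In particular $\mu[\beta>\sqrt w]\le LwV$.

\emph{(b)} $\mu[x(k)^2;x(k)<0]\le Ls_k^2(s_k^2+s_{k+1}^2)$.

\emph{(c)} Suppose $\mu[S]\le Lw$. Let $\tau=\tau_u+w$, $v=\tau-\tau_t\ge V^3$, and let $h$ be $p$ or $f$. Then
\begin{multline*}
\mu[h_w(x(u));x(u)\ge0]=\mu[h_v(x(t));x(t)\ge0]+\sum_{u<k\le t}\mu[h_{\tau-\tau_k}(x(k));x(k)<0]\\
+O\big(Lw\|h_v'\|_\infty(\sqrt{wV}+\nu)\big).
\end{multline*}
\end{lemma}

\begin{proof}
(a) Consider a subinterval $I=(u',t']$ with clock length $w_I$, and put $D=\sigma(t')-\sigma(u')$. On the sites of $S'$ that are old at $t'$, the increment of $x-Y$ over $I$ is, up to sign, $\cJ D-\sum_{k\in I}s_kg_k$. We claim that its norm there is at most $L\sqrt{w_IwV}$, and we check each term of \eqref{field}.
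\begin{itemize}
\item The first and last terms are at most $L\sqrt{w_IV}$ at each site, by \eqref{old} and \eqref{cz}.
\item There are at most $Nw$ indices $k\in I$. By (E1) and \eqref{cz} they contribute $L\sqrt w\sqrt{w_IV}$.
\item For $k\le u'$, the vector $c_k(D)-\alpha^{-1/2}\ip{g_k}D$ has norm at most $L\|P_{u'}D\|\le Lw_I$. It contributes $L\sqrt Vw_I$.
\item Finally, $D$ vanishes on our sites, so the term $n/N$ in (E1) drops out. Thus $\sum_{k\le u'}g_k\ip{g_k}D$ has norm at most $L\sqrt{wV}\|D\|$ on them.
\end{itemize}
Each interval $(u,k]$ is a union of at most $L$ dyadic intervals of time. Summing the squared bound over all dyadic intervals proves the first claim. For the second, apply it to a subset of $\{\beta>\sqrt w\}$ of mass at most $w$.

(b) If $x_i(k)<0$ then $|x_i(k)|\le|(\cJ d_k)_i|$, whether or not the site flipped at step $k$. Apply (E1) to the union of the supports of $d_k$ and $d_{k+1}$.

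(c) The quantity $\mu[h_{\tau-\tau_{k\wedge\kappa}}(Y(k\wedge\kappa));S]$ is a continuous martingale sampled at the times $\tau_k$. Its quadratic variation is at most $Lw^2\|h_v'\|_\infty^2/N$. By (a), replacing $Y$ by $x$ on $S\cup\{\beta>\sqrt w\}$ costs $L\|h_v'\|_\infty w\sqrt{wV}$. By (E4) and (H4), all other contributions come from sites with $x\ge\frac12\sqrt w\log^2(1/V)$, and are $O(V^{10})$.
\end{proof}

For the next lemma, and for Lemma \ref{smooth}, take $u=a=a_n$, $V=V_n$ and $w=4V$, and measure the clock from $\tau_a$. Put $M=\lambda^3BV$ and $\omega=M/\sqrt V$, so that $\sqrt V\le\omega\le V^c$. Lemma \ref{steps}, already available at time $a$, gives $|G_a(v)|\le LM$ for $4M^2\le v\le\lambda^{1/2}V$. Hence $\mu[S]\le LV$. Define
\[
\cA^0(\tau)=\mu[p_\tau(x(a));S]-\sqrt{2\tau/\pi},\qquad \tilde\Gamma_k(v)=\mu[p_v(Y(k));S\cap\{\kappa>k\}].
\]
For $i\in S$ and a terminal clock value $\tau$, put
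\[
\phi_i(k)=f_{\tau-\tau_{k\wedge\kappa_i}}(Y_i(k\wedge\kappa_i)),\qquad \tilde g_{k,i}=\eps\sigma_i(a)g_{k,i}1_{\kappa_i\ge k},
\]
and let both vanish outside $S$.

\begin{lemma}[One window]\label{window}
Suppose $s_j\le M$ for $a<j\le k+1$, $v\ge\omega^{1/2}V$ and $\tau=\tau_k+v\le4V$. Then
\begin{equation}\label{ghost}
\tilde\Gamma_k(v)=\sqrt{2v/\pi}+\cA^0(\tau)+O\big(LVM^2v^{-3/2}+LV\nu/v\big)=\sqrt{2v/\pi}\,\big(1+O(L\omega^{1/4})\big),
\end{equation}
and, for $t\in\{k,k+1\}$,
\begin{gather}
\|\sigma(t)-\sigma(a)+2\sigma(a)\phi(k)\|^2\le Lv,\label{Dphi}\\
|\ip{\gamma_j}{\sigma(t)}|\le L\omega^{1/4}V\qquad(a<j\le t).\label{coef}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{drift}(a,b), killed sites outside $S$ have mass at most $LV^2$, and
\begin{equation}\label{over}
\mu[Y(\kappa)^2;\kappa\le k]\le LVM^2.
\end{equation}
In the martingale of Lemma \ref{drift}(c) we may therefore replace $Y(\kappa)$ by $0$. The killed sites then contribute the Riemann sum
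\[
\sum_{a<j\le k}s_{j+1}^2p_{\tau-\tau_j}(0)=\sqrt{2\tau/\pi}-\sqrt{2v/\pi}+O(M^2/\sqrt v).
\]
This gives the first equality in \eqref{ghost}. The second uses $|\cA^0|\le LM$ and $\nu\le V$.

On killed sites $|\phi_i-1|\le|Y_i(\kappa_i)|/\sqrt v$, and \eqref{over} applies. On the other sites either $\phi_i^2\le C\sqrt v\,p_v(Y_i)$ or $\beta_i>\sqrt v$. The first and last steps have mass at most $M^2$ each. This proves \eqref{Dphi}.

Since $P_j\gamma_j=0$, the left side of \eqref{coef} vanishes for $j=t$. For $j<t$, \eqref{old} gives $\ip{\gamma_j}{\sigma(t)}=\ip{g_j}{\sigma(t)-\sigma(j)}+O(LV\nu)$. Take $v=\omega^{1/2}V$. By \eqref{Dphi} and (E1), this is $-2\eps\ip{\tilde g_j}{\phi(k)}+O(L\sqrt{Vv})$. By Gaussian integration by parts, $\ip{\tilde g_j}{\phi(j)}$ has conditional mean $-\frac12s_j\tilde\Gamma_{j-1}(\tau-\tau_{j-1})=O(\omega V)$. Its fluctuation, and the martingale increment from $j$ to $k$, are at most $L\nu V/\sqrt v$ by (E3).
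\end{proof}

\begin{lemma}[Units that flip late do not return]\label{return}
Property \emph{(H4)} holds at time $t$.
\end{lemma}

\begin{proof}
If site $i$ flips at step $k$ and not in $(k,t]$, then
\[
x_i(t)=2\theta-x_i(k-1)+\eps\sigma_i(t)\big(\cJ(\sigma(t)-\sigma(k-1))\big)_i .
\]
Say that it \emph{returns} if $x_i(t)<1$. This requires the last term to exceed $1$ in modulus. Split $(k-1,t]$ at the ends of the stages, and let $D$ be the increment over the part in a stage of scale $V\le\Lambda_i^{-4}$. By \eqref{field}, \eqref{cz} and the Cauchy--Schwarz inequality,
\[
|(\cJ D-z(D))_i|\le L\sqrt{\Lambda_i}\,(\sqrt V+V\sqrt t)\le V^{1/4},
\]
where $t$ is now the end of that part.

Write $z(D)=\sum b_jd_j$. Outside the initial stage we claim $\max|b_j|\le V^{c'}$, with $c'=c/10$. If $s_j\ge V^{0.6}$, use $|b_j|\le LV/s_j$. Otherwise $j$ belongs to a stage of scale $\tilde V\le\sqrt V$. Lemma \ref{geom} gives $|\ip{d_m}{e_j}|\le Ls_js_m^2$ for $m>j$, and so
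\[
|b_j|\le2|\ip{z(D)}{e_j}|/s_j+L\|z(D)\|.
\]
By \eqref{zk}, and by \eqref{count} and \eqref{coef} at scale $\tilde V$, this is at most $\lambda^C\tilde V^{c/4}$. The claim follows. A site with $m$ flips so far thus has $|z(D)_i|\le(1+2m)V^{c'}$.

Suppose $\Lambda_i\le\rho^{-1/10}$. Before its first return the site has flipped once, at a step $k$. For the part $D$ in the initial stage, \eqref{init} gives $|b_k|\le L(\tau_t-\tau_{k-1})/s_k\le\rho^{0.4}$. The sum over all stages is less than $1$, so the site never returns.

For a general site we first bound the number of flips. Suppose it flips $m\ge2$ times in a stage with $N^{-1/10}\le V\le\Lambda_i^{-4}$, and let $m_n$ be its total number of flips by the end of that stage. Two consecutive flips are separated by a clock interval $w\le3V/(m-1)$. Here $t/N\le w$, so \eqref{cz}, Lemma \ref{geom} and (H2) give $1\le|z(D)_i|\le Lw\sqrt{m_n}/\zeta$. Hence $\sqrt{m_n}\le\sqrt{m_{n-1}}+C\lambda^3$. At most $(\Lambda_i/\rho)^C$ steps precede the first such stage, so $m_n\le(\Lambda_i/\rho)^C+\lambda^8$.

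Consequently, for an absolute $C_1$, the site has flipped at most $V^{-c'/2}$ times on entering the first stage with $V\le(\rho/\Lambda_i)^{C_1}$. By (E4), that scale exceeds $N^{-1/10}$. The site cannot return after its next flip, because the sum over the stages is again less than $1$.

If $\log^2(1/V)\le\rho^{-1/10}$, take $\ell=0$. Otherwise let $\ell$ be the start of the first stage of scale at most $(\rho/\log^2(1/V))^{C_1}$. In this case $1/\rho\le L$, so $\sum_{k\le\ell}1/s_k\le L$.
\end{proof}

\begin{lemma}[The intercept controls the steps]\label{steps}
Let $V=V_n$ and $\lambda^2BV\le M\le V^{1/2+c}$. Among the times with $\tau_k\ge\tau_t-\lambda v_+$, suppose that \emph{(H3)} holds for $k<t$ and that $s_k\le M$ for $k\le t$. Then $s_{t+1}\le M/2$, and $|G_{t-1}(v)|\le LM$ for $4M^2\le v\le\lambda^{1/2}V$. If $M=\lambda^3BV$, then also
\begin{itemize}
\item[(i)] $A_n(\tau_t)\ge-C\zeta$;
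\item[(ii)] if $s_t\ge\zeta$ and $A_n(\tau_t)\ge\lambda\zeta/3$, then $s_{t+1}\ge\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=A_n(\tau_t)$. Then $|A|\le CM/\lambda^2$, and $A_n$ varies by less than $\zeta$ over the times considered.

\emph{Step 1: the identity for $p$.} Let $k<t$ and $\max(s_{k+1}^2,\lambda^{-10}M^2)\le v\le v_+$. Put $\tau=\tau_k+v$ and choose $u$ with $\tau-\tau_u\in[2v_+,3v_+]$. We claim
\begin{equation}\label{N}
G_k(v)=A+E_k(v)+O(\zeta),\quad
E_k(v)=\sum_{u<j\le k}\Big(\int_{\tau_j}^{\tau_{j+1}}\!p_{\tau-y}(0)\,dy-\mu[p_{\tau-\tau_j}(x(j));x(j)<0]\Big).
\end{equation}
Cut $(u,k]$ into windows over each of which $\tau-\tau_j$ decreases by a factor between $2$ and $3$. Finish with a single window once time $k$ is within such a factor, or once $\tau-\tau_j\le10M^2$. Apply Lemma \ref{drift}(c) to each window, and (H3) at time $u$. The errors add up to at most $L\sqrt{v_+V}+\lambda^{11}(M\sqrt V+\nu)\le\zeta$.

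Each term of $E_k$ is nonnegative. For $v\ge4M^2$, Taylor's formula and Lemma \ref{drift}(b) give
\begin{equation}\label{E}
E_k(v)\le L\sum_{u<j\le k}(s_j^4+s_{j+1}^4)(\tau-\tau_j)^{-3/2}\le LM^2/\sqrt v.
\end{equation}
So $|G_k(v)|\le LM$. The hypothesis $\mu[S]\le Lw$ for a window of length $w$ follows from this bound, or from (H3), at the larger variance $w\log^4(1/V)$. It is therefore obtained by downward induction on $w$. The induction has at most $L$ levels, each using $3v_+$ of the past, and the factor in \eqref{E} does not depend on the level.

\emph{Step 2: the identity for $f$.} Put $F_k(v)=\mu[f_v(x(k));x(k)\ge0]-v+s_{k+1}^2$. The mass killed in $(u,k]$ is $\tau_{k+1}-\tau_{u+1}$. So the same windows give, for $k\le t$, $v\ge\lambda^{-10}M^2$, $\tau=\tau_k+v$ and $w=\tau-\tau_u\in[8M^2,v_+]$,
\begin{equation}\label{D}
F_u(w)=F_k(v)+\sum_{u<j\le k}\mu[f_{\tau-\tau_j}(x(j))-1;x(j)<0]+O(\zeta\sqrt w).
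\end{equation}
The terms of the sum are nonnegative. For $x\ge0$ one has $f_w(x)=\sqrt{2/\pi}\int_0^wp_y(x)(w-y)^{-1/2}dy$. Hence $F_u$ is the same transform of $G_u$. For $y\le4M^2$ we use $\Gamma_u(y)\le2My^{-1/2}\Gamma_u(4M^2)$, and for larger $y$ we use \eqref{N}. For $u<t$ and $w\in[8M^2,v_+]$ this gives
\begin{equation}\label{F}
\big|F_u(w)-\sqrt{8w/\pi}\,A\big|\le C\zeta\sqrt w+\frac{LM^3}{\sqrt w}+\int_{4M^2}^w\frac{E_u(y)\,dy}{\sqrt{w-y}}\le C\zeta\sqrt w+LM^2.
\end{equation}
Since $F_t(v)\ge s_{t+1}^2-v$, taking $k=t$ and $v=M^2/\lambda$ in \eqref{D} gives
\begin{equation}\label{next}
s_{t+1}^2\le M^2/\lambda+F_u(w)+C\zeta\sqrt w.
\end{equation}
With $w\in[v_+/2,v_+]$, \eqref{F} and \eqref{next} prove (i).

\emph{Step 3: a single step.} Let $k\le t$, $s=s_k\ge\lambda^{-5}M$ and $\eta=\log^{-2}(1/V)$. A site at $x\ge0$ is carried below $-2\eta s$ by its Brownian increment with probability at least $s\,p_{(1+\eta)s^2}(x)/L-V^{10}$. By Lemma \ref{drift}(a) with $w=M^2$, the drift exceeds $\eta s$ only on a mass $LM^4V/s^2$. Now use (E3), \eqref{N} and $E\ge0$. We get
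\begin{equation}\label{one}
\mu[x(k)<-\eta s]\ge\frac sL\Big(\frac sL+A-C\zeta\Big)
\end{equation}
whenever the bracket is at least $\zeta$. The case $k=t$ proves (ii).

\emph{Step 4: contraction.} By \eqref{one}, a step with $s_j\ge M/\sqrt\lambda$ contributes at least $s_j^3/(L\sqrt w)$ to the sum in \eqref{D}. Consider an interval of times before $t$, of clock length at most $y$, where $8M^2\le y\le v_+/2$. Applying \eqref{D} with $v=y$, and then \eqref{F}, gives
\[
\sum_js_j^3\le LMy\big(\lambda^{-1/2}+M/\sqrt y\big).
\]
Inserted in \eqref{E}, this improves the bound to $E_u(y)\le LM^2y^{-1/2}(\lambda^{-1/2}+M/\sqrt y)$ for $u\le t-2$. Choose $u$ with $w\in[\lambda M^2,2\lambda M^2]$. The first inequality in \eqref{F} gives $F_u(w)\le LM^2\lambda^{-1/2}$. Then \eqref{next} gives $s_{t+1}\le M/2$.
\end{proof}

We return to the notation of Lemma \ref{window}.

\begin{lemma}[Regularity of the intercept]\label{smooth}
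Outside an event of probability $N^{-1/3}$, there is an $\cF_a$-measurable function $\cA$, analytic and bounded by $1/V$ on $\{\operatorname{Re}\tau>V/8,\ |\tau|<10V\}$, such that
\begin{equation}\label{anal}
G_t(v)=\cA(\tau_t+v)+O(LBv)
\end{equation}
for $t$ in stage $n$ or $n+1$, $\tau_t\ge V/4$ and $\lambda^{-12}V\le v\le V$. If $A_{n+1}$ is the tangent line of $\cA$ at $\tau_n^*$, then \emph{(H3)} and the bounds on $B_{n+1}$ and $\tau_{n+1}^*$ in \emph{(H1)} hold for $n+1$.
\end{lemma}

\begin{proof}
Let $D=\sigma(t)-\sigma(a)$. Put $y_i=\eps\sigma_i(a)\,v\,p_v'(Y_i(t))$ on $S\cap\{\kappa>t\}$, and $y_i=0$ elsewhere. Then $|y_i|\le1$. Taylor's formula and Lemma \ref{drift}(a) give
\begin{equation}\label{taylor}
\Gamma_t(v)=\tilde\Gamma_t(v)+\frac4v\,\Theta+O(LV^3v^{-3/2}),\qquad \Theta=\Big\langle y,\ \cJ D-\sum_{a<k\le t}s_kg_k\Big\rangle .
\end{equation}
The first term is given by \eqref{ghost}. We compute $\Theta$ up to errors $O(\lambda^{-40}V^2)$, which we call negligible.

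Insert \eqref{field} and \eqref{zk}. The error in \eqref{zk} is negligible, because $\sum_k|\ip{e_k}y|\le LV\sum_ks_k\le\lambda^CV$. The terms $\ip{e_k}y\ip{\gamma_k}D$ with $k>a$ are negligible by \eqref{old}. For $k>a$, Lemma \ref{geom} shows that $c_k(D)-s_k$ equals $\alpha^{-1/2}\ip{g_k}{\sigma(t)-\sigma(k)}$ up to a vector of norm $\lambda^CV^{3/2}$. Thus, up to negligible terms,
\begin{gather*}
\Theta=\cQ(y,D)+\alpha^{-1/2}\sum_{a<k\le t}\ip{g_k}y\ip{g_k}{\sigma(t)-\sigma(k)},\\
\cQ(y,D)=\alpha^{-1/2}\ip\xi y\ip\xi D+\sum_{k\le a}\big(\ip{e_k}y\ip{\gamma_k}D+\ip{g_k}yc_k(D)\big).
\end{gather*}
The bilinear form $\cQ$ is known at time $a$. For vectors supported on a mass $LV$ of sites old at time $a$, (E1) and \eqref{old} give
\begin{equation}\label{forms}
|\cQ(y',y'')|\le LV\|y'\|\|y''\|,\qquad \sum_{k>a}\ip{\tilde g_k}{y'}^2\le LV\|y'\|^2 .
\end{equation}
For the second bound, split each $(a,\kappa_i]$ into dyadic intervals and apply (E1) at each level.

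Put $v'=\lambda^{-100}V$. Round $\tau_t$ upwards to a multiple $\bar\tau$ of $v'$, and round $v$ likewise. Let $\phi$ have terminal value $\bar\tau+v'$, and on $S$ put
\[
\psi_i(k)=v\,p'_{\bar\tau+v-\tau_{k\wedge\kappa_i}}(Y_i(k\wedge\kappa_i)).
\]
By \eqref{Dphi}, \eqref{over} and \eqref{forms}, we may replace $y$ by $\eps\sigma(a)\psi(t)$ and $D$ by $-2\sigma(a)\phi(t)$.

\emph{Memory of the times before $a$.} Each linear statistic of $\psi(k)$ or $\phi(k)$ that occurs in $\cQ$ is a martingale in $k$. The squared norms on $S$ of the weights $\xi,e_j,g_j,\gamma_j$ ($j\le a$) add up to at most $LVa\le L\lambda^5$. By (E3), the vector of these statistics moves by at most $\lambda^{53}\nu$. So in $\cQ$ we may replace time $t$ by time $a$.

\emph{Memory within the window.} The other term is $-2\eps\alpha^{-1/2}\sum_k\ip{\tilde g_k}{\psi(t)}\ip{\tilde g_k}{\phi(t)}$. Its part with coinciding sites is at most $CV\mu[|\psi(t)\phi(t)|]$ by (E1). This is negligible because $y_iD_i=0$. What is left of the sum is $Q(t)$, where
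\[
Q(k)=N^{-2}\sum_{i\ne j}\psi_i(k)\phi_j(k)\sum_{a<m\le k}\tilde g_{m,i}\tilde g_{m,j}.
\]
We stop $Q$ before $\tau_k$ exceeds $\bar\tau$ or $k$ exceeds $V^{-4}$. Different sites are conditionally independent in a single step. Integration by parts therefore gives
\[
\mathbb E[Q(k)-Q(k-1)\mid\cF_{k-1}]=s_k^2N^{-2}\sum_{i\ne j;\ \kappa_i,\kappa_j\ge k}\partial_x\psi_i(k-1)\,\partial_x\phi_j(k-1).
\]
Restoring $i=j$ costs $\lambda^CV/N$ in total. With $w=\bar\tau-\tau_{k-1}$, the right side then becomes
\[
\frac{s_k^2}{16}\cdot2v\,\tilde\Gamma_{k-1}'(w+v)\cdot\big(-2\tilde\Gamma_{k-1}(w+v')\big).
\]
The last form of \eqref{ghost} can be differentiated with relative error $L\omega^{1/8}$, by interpolation with the bound $|\tilde\Gamma''(r)|\le Cr^{-2}\tilde\Gamma(1.1r)$. So the conditional means add up to
\[
-\frac v{4\pi}\sum_ks_k^2\sqrt{\frac{w+v'}{w+v}}\,\big(1+O(L\omega^{1/8})\big)=-\frac v{4\pi}\big(\bar\tau+O(Lv)\big).
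\]

We bound the martingale part of $Q$ by the Gaussian Poincar\'e inequality. Put $h_m=\ip{\tilde g_m}{\phi(k)}$. The derivative of $Q(k)$ with respect to $\tilde g_{k,i}$ is
\[
N^{-1}\Big(s_k\,\partial_x\psi_i\sum_m\tilde g_{m,i}h_m+\psi_ih_k\Big),
\]
plus the same expression with $\phi$ and $\psi$ exchanged, plus a diagonal correction of size at most $CN^{-2}(s_kv'^{-1/2}\sum_m\tilde g_{m,i}^2+|\tilde g_{k,i}|)$. On (E1), \eqref{forms} gives $\|\sum_m\tilde g_mh_m\|^2\le LV^3$, and the complement of (E1) contributes at most $N^{-10}$ to the variances. Also $\mathbb E[h_k^2\mid\cF_{k-1}]\le L(s_k^2V^2/v'+V/N)$. The total variance is therefore at most $\lambda^CV^3/N$. By Doob's inequality and a union bound over the $\lambda^C$ choices of $(\bar\tau,v)$, the martingale part is negligible at all times, outside probability $\lambda^C/(NV)\le N^{-1/3}$.

\emph{The analytic function.} With all vectors restricted to $S$, set
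\[
\cA(\tau)=\cA^0(\tau)-8\eps\,\cQ\big(\sigma(a)p_\tau'(x(a)),\,\sigma(a)f_\tau(x(a))\big)+\frac{2\eps\tau}{\pi\sqrt\alpha}.
\]
It is analytic and bounded as claimed. By \eqref{forms}, changing $\tau$ by $O(v)$ in either argument of $\cQ$ changes $\cA$ by $O(Lv)$. Together with \eqref{ghost} and \eqref{taylor}, this proves \eqref{anal}.

\emph{The next scale.} Compare \eqref{anal} with (H3) in stage $n$, for $v\in[v_+,2v_+]$. This gives $|\cA-A_n|\le2\zeta$ on $[V/3,\tau_n^*-3V/\lambda]$. By analyticity, $\cA$ is within $V^{10}$ in $C^2[V/4,3V]$ of a polynomial of degree $C\log(1/V)$. Chebyshev's growth bound and Markov's inequality for polynomials now give
\[
|(\cA-A_n)^{(j)}|\le L\zeta V^{-j}\quad(j=0,1,2)\qquad\text{on }[V/3,\ \tau_n^*+3V/\sqrt\lambda].
\]
Hence $|B_{n+1}-B_n|\le L\lambda^{-2}B$. These bounds add up to less than $B/2$ over all stages, since $\log(1/V_n)\ge n+\log(1/V_0)$. Next, $|\tau_{n+1}^*-\tau_n^*|\le L\lambda^{-2}V\le V_{n+1}/10$. Finally, within $3V_{n+1}$ of $\tau_n^*$ we have $|\cA-A_{n+1}|\le L\lambda^{-4}BV$, which is less than the value of $\zeta$ at scale $V_{n+1}$. With \eqref{anal} and $|\cA'|\le3B$, this is (H3) for $n+1$.
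\end{proof}

It remains to start the induction. This is where the sign of the slope is determined.

\begin{lemma}[The initial stage]\label{start}
With probability tending to one there are $B$ and $\tau_0^*$ such that \eqref{init} holds up to time $a_1$ and \emph{(H3)} holds for $n=0$. Moreover $\zeta\le s_t\le V_0^{1/2+c}$ whenever $\tau_t\ge\tau_0^*-2V_0$ and $t\le a_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a killed random walk.} By Lemma \ref{rep}, the empirical law of $x(0)$ tends to a mixture of unit Gaussians with means $\theta\pm m_0/\sqrt\alpha$. Near $0$ its density is $\rho^{1+o(1)}$, with logarithmic derivative at most $L$. So $s_1^2=\rho^{1+o(1)}$. For sites that have not flipped, $x(1)=x(0)+Z(\tau_1)$ plus a drift. In each of the two groups the drift is asymptotically affine in $g_0$, with coefficients $O(Ls_1^2)$. The limiting $\mu$-density of $x(1)$ on $[0,L\rho^{0.745}]$ is therefore $R(1+O(\rho^{0.2}))$, with a deterministic $R=\rho^{1+o(1)}$.

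Follow the network as long as \eqref{init} holds. This takes at most $\rho^{-0.55}+1$ steps, a number independent of $N$, so the law of large numbers applies uniformly in the step sizes. Lemmas \ref{geom} and \ref{return} apply at the initial scale. By \eqref{old}, \eqref{cz} and (E4), a non-exceptional site that has not flipped stays within $\rho^{1.2}$ of the walk $x(1)+Z(\tau_t)-Z(\tau_1)$. The sites at which the running minimum of this walk is within $\rho^{1.2}$ of $0$ have mass $O(R\rho^{1.2})$.

Now measure lengths in units of $R$, and masses and the clock in units of $R^2$. Define
\[
H_1=1_{x\ge0},\qquad H_t=1_{x\ge0}\,(H_{t-1}*p_{s_t^2}),\qquad k_t=\int_{-\infty}^0H_{t-1}*p_{s_t^2}.
\]
We have shown that $s_{t+1}^2=k_t(1+O(\rho^{0.2}))+O(\rho^{0.15})$, and that $\Gamma_t(v)=\int p_vH_t+O(\rho^{0.15})$ for $\rho^{0.04}\le v\le1$. With $\delta=\rho^{0.1}$, it follows that
\begin{equation}\label{rule}
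s_{t+1}^2=k_t(1+O(\delta))
\end{equation}
as long as $s_{t+1}\ge\rho^{0.02}$. From the first failure of this inequality we continue the walk by $s_{t+1}^2=k_t$. Then \eqref{rule} holds forever. In the rest of the proof $\Gamma$ and $G$ refer to the walk. Since $H\le1$, the mass killed in a clock interval $w$ is at most $\sqrt w$. So $\tau_\infty$ is finite, and the last condition in \eqref{init} never fails.

\emph{Step 2: shape.} On $(0,\infty)$ the function $H_t$ increases and $H_t(x)/x$ decreases. For the second property, write
\[
(H*p)(x)=\big[(H*p)(x)-(H*p)(-x)\big]+(H*p)(-x).
\]
The last term decreases. The bracket divided by $x$ is the mean of $H(r)/r$ for a three-dimensional Bessel process started at $x$, so it decreases too.

Thus $H_t(x)/H_t(s)$ lies between $\min(1,x/s)$ and $\max(1,x/s)$. Consequently $k_t\asymp s_tH_t(0)$. The overshoot $o_t$ of a walker killed at time $t$ has $\mathbb Eo_t^2\le Cs_t^2$, and lies in $[s_t,2s_t]$ with probability bounded below. Also $H_t(0)/2\le H_{t+1}(0)\le1$. It follows that
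\[
2^{-t}s_t/C\le s_{t+1}^2\le Cs_t,\qquad (s_{t+2}/s_{t+1})^2\ge s_{t+1}/(Cs_t).
\]
Hence there is $t_1=O(\log\log(1/\rho))$ with $s_{t_1}\ge1/L$ such that $s_t\le C$ and $s_{t+1}\ge s_t/C$ for $t\ge t_1$. Put $U_t=\tau_\infty-\tau_t$. Then $1/L\le U_{t_1}\le C$, and $s_t^2\le CU_t$ for $t\ge t_1$.

\emph{Step 3: the slope.} Put $\hat G_t(\tau)=G_t(\tau-\tau_t)$ for $\tau\ge\tau_{t+1}$. For the walk the transport identities are exact. Writing $\dot p_v=\partial_vp_v$, they give
\begin{gather}
-\hat G_t'(\tau)=\cB_t(\tau)+O\big(\delta\,p_{\tau-\tau_{t+1}}(0)\big),\label{slope}\\
\cB_t(\tau)=p_{\tau-\tau_2}(0)+\sum_{j=2}^t\int_{\tau_j}^{\tau_{j+1}}\big(\mathbb E\dot p_{\tau-\tau_j}(o_j)-\dot p_{\tau-y}(0)\big)\,dy.\notag
\end{gather}
Every term is nonnegative. For $t\ge t_1$ and $\tau\le\tau_\infty$, the term $j=t_1$ shows that $\cB_t(\tau)\ge1/L$. Write $\cB_t=\cB_t(\tau_\infty)$ and $r_j=s_j^3U_j^{-3/2}$. Then $\cB_{t_1}\le L$, and by Taylor's formula
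\begin{equation}\label{incr}
\cB_j-\cB_{j-1}\le C\big(r_j^{4/3}+r_{j+1}^{4/3}\big)U_j^{-1/2}\qquad(j>t_1).
\end{equation}

To bound the $r_j$, consider $O_t=-\int p_{U_t}'H_t$. Since $p'$ is odd, the transport identity gives $O_t-O_{t-1}=k_t\,\mathbb E|p_{U_t}'(o_t)|\ge r_t/C$. We also have
\[
\frac{\Gamma_t(U_t)}{\sqrt{2U_t/\pi}}\ \ge\ O_t\ \ge\ \frac{\Gamma_t'(U_t)}{p_{U_t}(0)}.
\]
Indeed, after rescaling these are the integrals of the decreasing function $H_t(x)/2x$ against $e^{-x^2/2}$ times $x$, $\sqrt{2/\pi}\,x^2$ and $x^3-x$. Each weight has integral one on $(0,\infty)$, and each difference of consecutive weights changes sign once, from plus to minus.

The identity for $f$ gives $(1-C\delta)U_{t+1}\le\int f_{U_t}H_t\le CU_t$. By Step 2, $\Gamma_t(U_t)\le C\sqrt{U_t}\to0$. The identity for $p$ then gives
\[
\Gamma_t(U_t)=\sum_{j>t}k_j\,\mathbb Ep_{U_j}(o_j)\le(1+C\delta)\sqrt{2U_t/\pi}.
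\]
Thus $1-C\delta-C\sqrt{U_t}\,\cB_t\le O_t\le1+C\delta$, and for $t\ge t_1$ with $U_t\ge\delta$,
\begin{equation}\label{dini}
\sum_{j>t}r_j\le C\min\big(1,\sqrt{U_t}\,\cB_t\big).
\end{equation}
Group the times according to the dyadic range of $U_t/U_{t_1}$. Let $R_m$ be the sum of the $r_j$ over the $m$th group and the next index. By \eqref{incr} and \eqref{dini}, across that group $\cB$ grows by a factor at most $1+CR_m^{1/3}$. Since $\sum R_m\le C$, H\"older's inequality bounds the product of the first $m$ factors by $\exp(Cm^{2/3})$. Then \eqref{dini} gives $R_m\le L2^{-m/3}$, so the factors beyond $m=C\log L$ have a bounded product. We conclude that, while $U_t\ge\delta$,
\begin{equation}\label{pure}
1/L\le\cB_t\le L,\qquad \sum_{j>t}r_j\le L\sqrt{U_t},\qquad \sum_{j>t}s_j^3\le LU_t^2.
\end{equation}

\emph{Step 4: lower bound on the steps.} For $v\le s_{t+1}^2$ we have $\Gamma_t(v)\le\Gamma_t(s_{t+1}^2)=H_{t+1}(0)$. By \eqref{slope}, for all $v\le U_t$,
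\[
G_t(v)\le H_{t+1}(0)-(v-s_{t+1}^2)_+/L+C\delta.
\]
Integrate against $(U_t-v)^{-1/2}$ as in Lemma \ref{steps}, and use $\int f_{U_t}H_t\ge(1-C\delta)U_{t+1}$. This gives $H_{t+1}(0)\ge U_t/L-C\delta$. Since $s_{t+1}^2\asymp s_tH_t(0)$, induction gives $s_t\ge U_t/L$ for $t\ge t_1$ while $U_t\ge\rho^{0.01}$. So the network obeys \eqref{init} and \eqref{rule} up to that point.

\emph{Step 5: the affine approximation.} Take $V_0=\rho^{0.001}$ in the present units, and choose $u$ with $U_u\asymp V_0^{0.99}$. For $t\ge u$, the difference $\hat G_t-\hat G_u$ is a sum like $E$ in \eqref{N}, plus $O(\delta)$. By \eqref{pure},
\[
|\hat G_t(\tau_t+v)-\hat G_u(\tau_t+v)|\le LU_u^{8/3}v_+^{-3/2}+C\delta\le V_0^{1.1}\qquad(v\ge v_+).
\]
Letting $t\to\infty$ at $\tau=\tau_\infty$ gives in the same way $|\hat G_u(\tau_\infty)|\le LU_u^{7/6}+C\delta\le V_0^{1.1}$. Differentiating the estimate behind \eqref{incr} once more gives $|\cB_u'(\tau)|\le L/U_u$ for $|\tau-\tau_\infty|\le U_{u+1}/2$. So
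\[
G_t(v)=\cB_u\,(\tau_\infty-\tau_t-v)+O(V_0^{1.005})
\]
in the range of (H3). In the original units this is (H3) with $V_0=R^2\rho^{0.001}$, $B=\cB_u/R$ and $\tau_0^*=\tau_\infty$. The bounds on $s_t$ come from Step 4 and \eqref{pure}.
\end{proof}

\section{Results}

Let $n_t=Ns_t^2/4$. In the original variables, $n_t$ is the number of units that change sign at step $t$ if $J_0>0$, and the number that fail to do so if $J_0<0$. The correlation between consecutive states is $\eps(1-2n_t/N)$. The freezing time is
\[
T_N=\min\{t:n_{t+1}=0\}.
\]
From that time on, the network is at a fixed point if $J_0>0$, and in a cycle with full spin flip if $J_0<0$.

\begin{theorem}
There is an absolute constant $C$ with the following property. Let $|m_0|<\min(1,|J_0|)$. There is $\alpha_0>0$ such that for each fixed $\alpha\in(0,\alpha_0]$ there is $t_0$ for which the network \eqref{model} satisfies, with probability tending to one as $N\to\infty$,
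\begin{itemize}
\item[(a)] $\sqrt N(\log N)^{-C}\le T_N\le\sqrt N(\log N)^C$;
\item[(b)] $t^{-2}(\log t)^{-C}\le n_t/N\le t^{-2}(\log t)^C$ for $t_0\le t\le\sqrt N(\log N)^{-C}$;
\item[(c)] $\sum_{k>t}n_k/N\le t^{-1}(\log t)^C$ for all $t\ge t_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The numbers $B$ and $\tau_0^*$ of Lemma \ref{start} can be rounded to a finite grid that does not depend on $N$. By a union bound we may treat them as deterministic. Since $A_{n+1}$ is known at time $a_n$, every $a_n$ is a stopping time. There are at most $\log N$ stages, so the events excluded in Lemma \ref{smooth} have total probability $o(1)$.

We close the induction. Property (H4) is Lemma \ref{return}. Property (H3) and the bounds on $B_n$ and $\tau_n^*$ come from Lemmas \ref{smooth} and \ref{start}. Lemma \ref{steps} preserves an upper bound $M$ on the steps and halves it in each clock interval of length $2\lambda v_+$, down to $\lambda^2BV$. At most $L$ halvings are needed, and they use much less than $V/2$ of the clock. For $n=0$ this takes us from Lemma \ref{start} to (H2). Afterwards the bound $\lambda^2BV_n$, reached during stage $n$, implies the upper bound in (H2) for $n+1$.

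Before the end of a stage $n<n_*$ we have $A_n(\tau_t)\ge BV_{n+1}/2=\lambda\zeta/2$. Lemma \ref{steps}(ii) then propagates $s_t\ge\zeta$. In particular every such stage is completed. In the last stage, Lemma \ref{steps}(i) gives $\tau_t\le\tau_{n_*}^*+C\lambda^{-2}V_{n_*}$, which keeps the next value of the clock within (H1). So (H1)--(H4) hold at all times.

Every step before freezing advances the clock by at least $4/N$. The last stage therefore has at most $NV_{n_*}$ steps. By (H2), a stage $n<n_*$ has between $\lambda^{-7}/(B^2V_n)$ and $\lambda^5/(B^2V_n)$ steps. Hence at a time $t$ in a stage $n$ with $1\le n<n_*$,
\[
V_n=\frac{\lambda^{O(1)}}{B^2t},\qquad s_t=\frac{\lambda^{O(1)}}{Bt},\qquad \tau_{T_N}-\tau_t\le2V_n.
\]
The slope $B$ is bounded independently of $N$, so $\lambda=(\log t)^{O(1)}$ for $t\ge t_0$. Finally $V_{n_*}=N^{-1/2}(\log N)^{O(1)}$. This gives (a) and (b), and (c) before the last stage. In the last stage, (c) follows from $\tau_{T_N}-\tau_t\le3V_{n_*}$ and (a).
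\end{proof}

\begin{corollary}
Under the same assumptions, let $m_N(t)=\ip\xi{\sigma(t)}$ be the overlap, with the alternating sign removed if $J_0<0$. For each fixed $t$ it converges in probability to a number $m_t$. The limit $m_\infty=\lim_tm_t$ exists, and
\[
\sup_{t\ge0}|m_N(t)-m_t|\to0,\qquad m_N(T_N)\to m_\infty
\]
in probability. Moreover $|m_\infty-m_0|\le\rho^{0.99}$.
\end{corollary}

\begin{proof}
By Lemma \ref{rep}, $x_i(t)$ is a function of $\sigma_i(0),g_{0,i},\dots,g_{t,i}$ and of finitely many empirical coefficients. The coefficient of $g_{t,i}$ stays away from zero, by Lemma \ref{geom} and the lower bounds on the steps. So the limiting law of $x(t)$ has no atom at $0$, and the law of large numbers gives convergence of all coefficients and of $m_N(t)$, by induction on $t$. Part (c) gives $\sup_{t'\ge t}|m_N(t')-m_N(t)|\le2t^{-1}(\log t)^C$ with probability tending to one. The statements about limits follow. The last bound holds because $\tau_{T_N}\le\rho^{1+o(1)}$.
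\end{proof}

The numbers $m_t$ are the fixed-time limits that the generating functional approach computes. In this regime they describe the finite network uniformly in time.

\section{Summary and conclusions}

We have followed a finite synchronous Hebbian network, with Gaussian non-condensed patterns and a small fixed load, from a frozen-in initial condition to its attractor. A small positive fraction of the units rearranges. The activity decays as $t^{-2}$, and the rearrangement ends after $\sqrt N$ steps, both up to logarithmic factors. Nothing macroscopic happens on time scales that grow with $N$. In particular, at zero temperature and fixed $J_0$ and $m_0\neq0$, a small enough load leads neither to retrieval nor to a paramagnetic state in this model. The instability suggested in \cite{MT08} requires a load above a positive threshold.

The result also accounts for the singular covariance met in \cite{MT08}. By Lemma \ref{geom}, the determinant of the correlation matrix of the first $t+1$ states is within a factor $2^{t+1}$ of $\prod_{k\le t}s_k^2$. By part (b) of the theorem, in the large-$N$ limit it is $\exp(-(2+o(1))t\log t)$.

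The proof uses Gaussian patterns in Lemma \ref{rep}, and it uses the smallness of the load to start the induction. It does not cover binary patterns, larger loads, or initial overlaps with $|m_0|\ge|J_0|$, and it does not determine the power of $\log N$ in the freezing time. The case $J_0=0$ needs a different argument, since a unit that has just flipped then remains at threshold.

\begin{thebibliography}{99}
\bibitem{Li74} Little W A 1974 \emph{Math. Biosci.} \textbf{19} 101
\bibitem{GO80} Goles E and Olivos J 1980 \emph{Discrete Math.} \textbf{30} 187
\bibitem{FK87} Fontanari J F and K\"oberle R 1987 \emph{Phys. Rev.} A \textbf{36} 2475; 1988 \emph{J. Physique} \textbf{49} 13
\bibitem{MT08} Metz F L and Theumann W K 2008 Instability of frozen-in states in synchronous Hebbian neural networks, arXiv:0805.1839
\bibitem{EO92} Eissfeller H and Opper M 1992 \emph{Phys. Rev. Lett.} \textbf{68} 2094
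\bibitem{KP88} Koml\'os J and Paturi R 1988 \emph{Neural Networks} \textbf{1} 239
\bibitem{Ko90} Kohring G A 1990 \emph{J. Phys. A: Math. Gen.} \textbf{23} 2237
\bibitem{Ha24} Han Q 2024 Entrywise dynamics and universality of general first order methods, arXiv:2406.19061
\bibitem{LW22} Li G and Wei Y 2022 A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313
\bibitem{FG26} A frozen Gaussian comparison for high-dimensional training dynamics 2026, arXiv:2612.20275
\bibitem{HL98} H\'ebraud P and Lequeux F 1998 \emph{Phys. Rev. Lett.} \textbf{81} 2934
\bibitem{SOB17} Sollich P, Olivier J and Bresch D 2017 \emph{J. Phys. A: Math. Theor.} \textbf{50} 165002
\bibitem{EBBM06} Eastham P R, Blythe R A, Bray A J and Moore M A 2006 Mechanism for the failure of the Edwards hypothesis in the SK spin glass, arXiv:cond-mat/0601402
\bibitem{Bo14} Bolthausen E 2014 \emph{Commun. Math. Phys.} \textbf{325} 333
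\bibitem{Ca63} Campanato S 1963 \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{17} 175
\bibitem{Ve18} Vershynin R 2018 \emph{High-Dimensional Probability} (Cambridge: Cambridge University Press)
\end{thebibliography}

\end{document}
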